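\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}_{\mathcal G}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\del}{\bm{\delta}}
\newcommand{\pA}{\underline{p_A}}
\newcommand{\pB}{\overline{p_B}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Certified Robustness against Topology Attack with Dummy Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph classifier that votes over random edge flips keeps its prediction under any attack of at most $L$ flips, where $L$ solves an explicit optimization problem. Existing derivations of such certificates construct a worst-case classifier, or maximize a divergence over all permitted attacks. We give a proof that does neither. The attacker is made to spend any unused budget on dummy edges that the classifier ignores. Every attack then reweights the noise by a random variable with one and the same distribution, and the certificate follows in one chain of inequalities. The theorem of Gao, Hu and Gong is false as printed, because of an error in the ordering of its regions. We prove the corrected statement, whose radius is optimal.
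\end{abstract}

\section{Introduction}
Graph classifiers are used to label molecules, programs and social networks. Models on graphs can often be misled by inserting or removing a few edges \cite{dai,zugner}, so one wants a proof that no small change of topology alters a given prediction.

Randomized smoothing \cite{lecuyer,cohen} supplies such proofs without looking inside the model. Gao, Hu and Gong \cite{gao} apply it to graph classification with Bernoulli noise. Their Theorem~1 turns bounds on the two largest label probabilities into a number $L$ of edge flips that the smoothed classifier tolerates. The printed formula needs a correction, which we explain after stating the theorem. The corrected form is also Theorem~1 of Wang, Jia, Cao and Gong \cite{wang}.

A complete proof along the usual lines has three parts. One proves the Neyman--Pearson lemma. One constructs two extremal tests with prescribed probabilities, which in a finite space requires randomization. Finally, because the condition defining $L$ concerns attacks of size exactly $L$, one shows that smaller attacks are no more dangerous. Our observation is that, after padding, all attacks of size at most $L$ have identically distributed likelihood ratios. The condition defining $L$ can then be applied directly to each of them.

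This paper contains the following.
\begin{itemize}
\item We prove the certificate in a few lines, with no lemma or outside result. The proof covers any number of classes, deterministic and random base classifiers, and the closed ball $\|\del\|_0\le L$.
\item We give a counterexample to the printed formula, and check that the corrected radius cannot be increased.
\item For the bounds used in the algorithm of \cite{gao}, we reduce the test for each radius to a single binomial sum.
\end{itemize}

Section~\ref{sec:related} credits earlier work. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:eval} compares the proof with earlier ones and works an example, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Tight smoothing certificates for discrete data have been reached by two routes.

\subsection{Certification by Hypothesis Testing}
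Cohen et al.\ \cite{cohen} used the Neyman--Pearson lemma \cite{np} for Gaussian noise. Lee et al.\ \cite{lee} treated discrete noise by filling regions of constant likelihood ratio greedily, and showed that the result depends only on the size of the attack. The method was carried to graphs in \cite{jia,wang,gao,boj}. Bojchevski et al.\ \cite{boj} observed that the region probabilities are binomial, and that the worst attack lies on the boundary of the ball. Delattre et al.\ \cite{delattre} recently extended the method to mixed discrete and continuous inputs.

\subsection{Certification by Duality}
Dvijotham et al.\ \cite{dvijotham} and Zhang et al.\ \cite{zhang} obtain certificates from convex duality and hockey-stick divergences. Saxena et al.\ \cite{saxena} give a multi-class version in terms of privacy profiles. These are the closest works to ours. The positive-part estimate that ends our proof is the elementary half of their duality, and it also underlies the textbook proof of the Neyman--Pearson lemma. We claim no novelty for it. Likewise, our padding is a concrete use of the classical principle that discarding data cannot help a test \cite{blackwell}. What we add is to pad \emph{before} changing measure, so that no two attacks ever have to be ranked against each other.

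\section{Certified Robustness with Dummy Edges}\label{sec:main}
We fix the model first, then state and prove the certificate, and finally discuss its optimality and computation.

\subsection{Notations and Classification Model}
The topology of a graph $\mathcal G$ is a vector $\x\in\{0,1\}^N$ with one coordinate per potential edge. Node features are fixed and left out of the notation. A base classifier is any map $f:\{0,1\}^N\to\mathcal C$ to a finite set of at least two labels. It may be random, provided that its randomness is independent of the noise introduced below. We write $\mathbb I$ for an indicator, $\oplus$ for addition modulo $2$, and $t_+=\max(t,0)$.

\subsection{Attack Model}
An attack is a vector $\del\in\{0,1\}^N$, and it replaces $\x$ by $\x\oplus\del$. Its size $\|\del\|_0$ counts the edges inserted or removed.

\subsection{Proving the Certificate by Padding and Reweighting}
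Fix $0<\beta<1$. The noise $\eps$ has independent bits with $\Pr(\epsilon_i=0)=\beta$, and the smoothed classifier is
\begin{equation}\label{eq:g}
g(\z)=\operatorname*{argmax}_{c\in\mathcal C}\ \Pr(f(\z\oplus\eps)=c).
\end{equation}

Given an attack $\del$, put $X=\x\oplus\eps$ and $Y=\x\oplus\del\oplus\eps$. Let $h_1>\dots>h_K$ be the values taken by the ratio $\Pr(X=\z)/\Pr(Y=\z)$. The \emph{regions} of $\del$ are the sets $\mathcal H_k$ on which this ratio equals $h_k$. Write
\[
P_k=\Pr(X\in\mathcal H_k),\qquad Q_k=\Pr(Y\in\mathcal H_k)=P_k/h_k.
\]
(The list in \cite{gao} also includes empty regions, which contribute nothing.) For $\pA,\pB\in[0,1]$, define indices in $\{1,\dots,K\}$ by
\begin{align*}
\mu_1&=\min\Big\{\mu:\sum_{k\le\mu}P_k\ge\pA\Big\},\\
\mu_2&=\max\Big\{\mu:\sum_{k\ge\mu}P_k\ge\pB\Big\}.
\end{align*}

\begin{theorem}\label{thm:main}
Suppose that a label $c_A$ satisfies
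\begin{equation}\label{eq:cond}
\Pr(f(X)=c_A)\ge\pA\ge\pB\ge\max_{c\ne c_A}\Pr(f(X)=c).
\end{equation}
Let $L$ be the largest size of an attack $\del^*$, if there is one, whose regions satisfy
\begin{equation}\label{eq:opt}
\begin{split}
&\sum_{k<\mu_1}Q_k+\Big(\pA-\sum_{k<\mu_1}P_k\Big)\frac{Q_{\mu_1}}{P_{\mu_1}}\\
&\qquad>\sum_{k>\mu_2}Q_k+\Big(\pB-\sum_{k>\mu_2}P_k\Big)\frac{Q_{\mu_2}}{P_{\mu_2}}.
\end{split}
\end{equation}
Then $g(\x\oplus\del)=c_A$, with no tie, whenever $\|\del\|_0\le L$.
\end{theorem}

\begin{IEEEproof}
Put $\rho=\beta/(1-\beta)$. Flipping a noise bit exchanges the probabilities $\beta$ and $1-\beta$. So, for binary vectors of any length,
\begin{equation}\label{eq:flip}
\frac{\Pr(\eps\oplus\del=\uu)}{\Pr(\eps=\uu)}
=\prod_{i:\,\delta_i=1}\rho^{2u_i-1}=:w_{\del}(\uu).
\end{equation}

Let $\|\del\|_0\le L$. Append $L-\|\del\|_0$ dummy coordinates, which $f$ ignores, $\eps$ fills with fresh noise, and $\del$ flips. This changes no label probability. With $W=w_{\del}(\eps)$ and $I_c=\mathbb I(f(X)=c)$, equation \eqref{eq:flip} gives
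\[
\Pr(f(\x\oplus\del\oplus\eps)=c)=\E[WI_c].
\]

Now $W$ is a product of exactly $L$ i.i.d.\ factors, so it has the distribution of $w_{\del^*}(\eps)$. In terms of the regions of $\del^*$, it therefore equals $1/h_k$ with probability $P_k$. For $a=1/h_{\mu_1}$ and $b=1/h_{\mu_2}$ this yields
\begin{align*}
\E(a-W)_+&=\textstyle\sum_{k<\mu_1}(aP_k-Q_k),\\
\E(W-b)_+&=\textstyle\sum_{k>\mu_2}(Q_k-bP_k),
\end{align*}
so \eqref{eq:opt} is exactly the strict inequality in the following chain. For every $c\ne c_A$, by \eqref{eq:cond},
\begin{align*}
\E[WI_{c_A}]&=a\,\E I_{c_A}-\E[(a-W)I_{c_A}]\\
&\ge a\,\pA-\E(a-W)_+\\
&>b\,\pB+\E(W-b)_+\\
&\ge b\,\E I_c+\E[(W-b)I_c]=\E[WI_c].
\end{align*}
Hence $c_A$ is the only most probable label at $\x\oplus\del$.
\end{IEEEproof}

The proof is complete, and nothing below is needed for it.

\smallskip
\emph{Relation to the printed statement.}
The conclusion in \cite{gao} is stated for $\|\del\|_0<L$, and has $\eps$ misprinted for $\del$. There is also a substantive error. Both $\pA$ and $\pB$ are accumulated there from the \emph{same} end of the list of regions. Let $F(p)$ be the left side of \eqref{eq:opt} with $p$ in place of $\pA$. The printed constraint then rearranges to $F(\pA)>F(\pB)$. However the regions are ordered, $F$ is continuous and piecewise linear with positive slopes. Thus the printed formula gives $L=N$ whenever $\pA>\pB$.

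That claim is false. Take $N\ge2$, $\x=\mathbf 0$, $f(\z)=z_1$, $\beta=\pA=0.7$ and $\pB=0.3$. Flipping the first edge changes $g$ from $0$ to $1$.

The two bounds must be accumulated from opposite ends, as in \eqref{eq:opt} and in \cite{wang}. The ascending order in the statement of \cite{gao} is the right one for $\pB$, and the descending order used in its proof is the right one for $\pA$.

\smallskip
\emph{Optimality.}
To see that the correction gives nothing away, we include the tightness result of \cite[Theorem~2]{wang}, using the randomized classifier of \cite{lee}. Given any attack, cut $(0,1]$ into consecutive intervals $J_1,\dots,J_K$ of lengths $P_1,\dots,P_K$. For $\z\in\mathcal H_k$, draw $V(\z)$ uniformly from $J_k$. Then $V(X)$ is uniform on $(0,1]$, while $V(Y)$ has density $Q_k/P_k$ on $J_k$. So the two sides of \eqref{eq:opt} are
\begin{equation}\label{eq:sides}
\Pr(V(Y)\le\pA)\quad\text{and}\quad\Pr(V(Y)>1-\pB).
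\end{equation}

\begin{proposition}\label{prop:tight}
Let $\pA>\pB$ and $\pA+\pB\le1\le\pA+(|\mathcal C|-1)\pB$. For every attack with $\|\del\|_0>L$, there is a random classifier satisfying \eqref{eq:cond} for which another label is at least as probable as $c_A$ at $\x\oplus\del$.
\end{proposition}

\begin{IEEEproof}
Fix $c_B\ne c_A$. Let $f(\z)$ be $c_A$ if $V(\z)\le\pA$, let it be $c_B$ if $V(\z)>1-\pB$, and otherwise let it be uniform over the remaining labels. The last case does not arise when $|\mathcal C|=2$. Since $V(X)$ is uniform, \eqref{eq:cond} holds. The probabilities of $c_A$ and $c_B$ after the attack are those in \eqref{eq:sides}, and \eqref{eq:opt} fails because $\|\del\|_0>L$.
\end{IEEEproof}

\smallskip
\emph{Computation.}
The algorithm of \cite{gao} estimates $\pA$ by sampling and sets $\pB=1-\pA$. Each size $l$ then has a threshold for $\pA$, which Lee et al.\ \cite{lee} precompute by a greedy loop. The weight $W$ gives a formula for it.

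\begin{proposition}\label{prop:median}
Let $\pA>1/2$ and $\pB=1-\pA$, and let $m$ be a median of $\mathrm{Binomial}(l,1-\beta)$. An attack of size $l$ satisfies \eqref{eq:opt} if and only if $2\pA-1>\tau_l$, where
\[
\tau_l=\sum_{j=0}^{l}\binom lj\beta^{l-j}(1-\beta)^j
\big|\rho^{2j-l}-\rho^{2m-l}\big|.
\]
\end{proposition}

\begin{IEEEproof}
Here $W=w_{\del}(\eps)=\rho^{2S-l}$ with $S\sim\mathrm{Binomial}(l,1-\beta)$. By \eqref{eq:sides} the two sides of \eqref{eq:opt} sum to $1$, so \eqref{eq:opt} says that the left side exceeds $1/2$. That side is the value of $a\pA-\E(a-W)_+$ at $a=1/h_{\mu_1}$. This value is the maximum over $a>0$, because the slope $\pA-\Pr(W<a)$ is nonnegative before that point and nonpositive after it.

Since $\E W=1$, we have $2\E(a-W)_+=\E|a-W|+a-1$. Putting $t=1/a$, we see that \eqref{eq:opt} holds exactly when $2\pA-1>\E|1-tW|$ for some $t>0$. As $w_{\del}(\eps\oplus\del)=1/W$, equation \eqref{eq:flip} gives
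\[
\E|1-tW|=\E\big[W\,|W^{-1}-t|\big]=\E|W-t|.
\]
The last expression is smallest at the median $t=\rho^{2m-l}$ of $W$, where it equals $\tau_l$.
\end{IEEEproof}

\section{Evaluation}\label{sec:eval}
The radius is the same as in \cite{wang}, so we report no experiments. We compare the arguments and give one exact calculation.

\subsection{Comparison with Earlier Proofs}
The proofs in \cite{gao,wang} apply two forms of the Neyman--Pearson lemma to sets of probability exactly $\pA$ and $\pB$. Such sets need not exist. For $N=1$ and $\beta=0.7$, every set has probability $0$, $0.3$, $0.7$ or $1$. The fractional solutions of \cite{lee,boj} repair this, and one then proves that the greedy solution is optimal. The outcome is a bound for one attack. A further argument must carry it from size $L$ to all smaller sizes, and this step is absent from \cite{gao}.

Our proof of Theorem~\ref{thm:main} builds no extremal set or classifier, and compares no two radii. It does not even use the definitions of $\mu_1$ and $\mu_2$: any two indices give a valid certificate. The extremal construction is needed only for the converse.

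The dual certificates \cite[Theorem~1]{zhang} and \cite{saxena} also avoid extremal sets. They are stated in terms of the largest divergence over a set of attacks, with an outer optimization over a multiplier. To recover Theorem~\ref{thm:main} from them, one must still identify the attack that maximizes the divergence, for instance by a data-processing inequality or a dominating pair, and match the result with \eqref{eq:opt}. After padding there is nothing to maximize, since $\E(a-W)_+$ and $\E(W-b)_+$ are the same two numbers for every attack in the ball.

\subsection{A Worked Example}
Let $\beta=0.7$ and allow two flips. Whether the attacker changes zero, one or two real edges, the padded weight takes the values $9/49$, $1$ and $49/9$ with probabilities $0.49$, $0.42$ and $0.09$. For $\pA=0.85$ and $\pB=0.07$ we get $a=1$ and $b=49/9$. After any such attack, $c_A$ has probability at least $0.85-0.40=0.45$, and every other label has probability at most $0.07\cdot49/9<0.39$. Two flips are therefore certified.

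If only $\pB=1-\pA$ is known, Proposition~\ref{prop:median} gives $\tau_1=4/7$, $\tau_2=4/5$ and $\tau_3=142/175$. Sizes one, two and three then satisfy \eqref{eq:opt} exactly when $\pA$ exceeds $11/14$, $9/10$ and $317/350$, respectively.

\section{Conclusion}\label{sec:conclusion}
We have given a self-contained proof of the optimal $\ell_0$ certificate for graph classifiers smoothed by Bernoulli noise. Dummy edges give every permitted attack the same weight distribution, and the constraint that defines the radius becomes the middle step of a single chain of inequalities. It would be interesting to find a similar padding for noise that is correlated across edges.

\end{document}
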